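# NEAR-OPTIMAL ONLINE AUTOBIDDING WITH ROI CONSTRAINTS AND VALUE-DEPENDENT COMPETITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a bidder that maximizes value under a return-on-investment (ROI) constraint in $T$ first-price auctions and sees only wins and losses. Regret is measured against a randomized benchmark that knows the distribution and all values in advance. The known $\widetilde O(T^{2/3})$ bounds on regret and ROI violation for this problem assume that the competing bid is independent of the bidder's value. We replace independence by a one-sided bound $A$ on the mixed differences of the log winning probability. Independent, affiliated and negatively affiliated distributions all have $A=0$, and every distribution with a smooth positive density has finite $A$. Our algorithm, TE-DB, estimates differences between bids along a binary tree and locates the dual multiplier by bisection. Its expected regret is $\widetilde O((1+A)^{1/3}T^{2/3})$, without any strict feasibility condition. The same bound holds for its ROI violation at all times on every sample path. A variant never violates the constraint and keeps this regret rate when a fixed positive surplus is available. A lower bound shows that the dependence on both $T$ and $A$ is optimal up to logarithms.

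## 1 INTRODUCTION

An autobidder buys impressions for an advertiser who wants as much value as possible, provided that the value covers the spending. In first-price auctions it must learn how the chance of winning responds to the bid, often from nothing more than its own wins and losses.

For this feedback model, Li et al. (2026) obtained $\widetilde O(T^{3/4})$ regret. Anonymous (2027) improved regret and expected ROI violation to $O(T^{2/3}(\log T)^{1/3})$ with the algorithm UCB-DMD, and proved that the exponent is optimal. Both results assume that the highest competing bid is independent of the bidder's value. This is restrictive, because a user who is valuable to one advertiser tends to be valuable to its rivals.

Independence allows one estimate per bid to serve all values, and such pooling is misleading otherwise. Suppose the value and competing bid are equally likely to be $(1/4,1/2)$ or $(3/4,1)$. Pooled estimates say that always bidding $1/2$ breaks even, but it loses $1/8$ per round. One can instead learn separately in small bins of values. For Lipschitz dependence, accuracy $\epsilon$ then involves $\epsilon^{-2}$ pairs of a bin and a bid, and the usual analysis returns to $T^{3/4}$.

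Our starting point is that *differences* between bids can be pooled even when winning probabilities cannot. The closer two bids are, the longer the range of values on which their ratio of winning probabilities is nearly monotone. A binary tree over $K$ bids therefore needs only $\widetilde O((1+A)K)$ monotone regressions. Monotone regression is normally too slow for our purpose. Here it is applied only to bids that are still plausible, whose differences are already small, and a shrinking error recursion restores the square-root rate.

We obtain the following results.

- **The $T^{2/3}$ rate without independence.** Under Assumption 1, TE-DB has regret and pathwise ROI violation $O((1+A)^{1/3}T^{2/3}\log^7T)$ (Theorem 2). The benchmark knows the joint distribution. Atoms are allowed, and the direction of dependence is unknown to the algorithm.
- **Feasibility on every path.** A variant satisfies the ROI constraint after every round. It has the same regret rate under the positive-surplus condition that Anonymous (2027) uses for terminal feasibility in expectation (Theorem 3).
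- **The price of dependence.** For $0\le A\le T$, regret plus violation is $\Omega((1+A)^{1/3}T^{2/3})$ in the worst case (Theorem 4).

On independent instances our logarithmic factor is larger than that of UCB-DMD. The improvement lies in the class of distributions covered and in the pathwise guarantees.

## 2 RELATED WORK

**Learning to bid under constraints.** The closest work is Anonymous (2027), whose benchmark and feedback model we retain. Aggarwal et al. (2025) allow arbitrary dependence under full feedback and compete with Lipschitz bidding functions. Their $\widetilde O(T^{3/4})$ bandit bound assumes independence and a known value distribution. The bounds of Castiglioni et al. (2024) grow polynomially with the numbers of values and bids. Hu et al. (2026), building on Wen et al. (2025), obtain $\widetilde O(T^{2/3})$ under binary feedback and a Slater condition. Their competing bid is a linear function of a context plus noise with a fixed Lipschitz distribution function. That model and ours are incomparable. Collecting surplus first in order to absorb later violation is an idea of Feng et al. (2023), which we use in Section 6.

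**Dependence in auctions.** Affiliation is the classical model of positive dependence (Milgrom & Weber, 1982), and log-supermodularity underlies the theory of monotone bidding (Athey, 2001). The mixed derivative of a log density was proposed as a local measure of dependence by Holland & Wang (1987). We apply that measure to the winning probability. For unconstrained bidding with independent values, Balseiro et al. (2019) obtain $\widetilde O(T^{2/3})$ by cross-learning.

**Bandits and shape-constrained estimation.** We adapt several known devices. Confidence bands for monotone functions from local averages appear in Dümbgen (2003), and Chatterjee & Sen (2021) use isotonic bands in contextual bandits. Trees of binary action comparisons appear in Beygelzimer & Langford (2009), and repeated halving of a candidate set in Karnin et al. (2013). Pairing short bid ranges with long value ranges resembles the butterfly decomposition (Candès et al., 2009). Our multiplier search is related to noisy binary search (Feige et al., 1994) and one-dimensional bandit convex optimization (Agarwal et al., 2011).

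## 3 PRELIMINARIES

The pairs $(v_t,d_t)\in[0,1]^2$ of value and highest competing bid are i.i.d. from an unknown joint distribution. Let $F$ be the law of $v_t$, and let $G(b\mid v)=\Pr(d_t\le b\mid v_t=v)$. In round $t$ the bidder sees $v_t$, bids $b_t\in[0,1]$, and observes only $x_t=\mathbf 1\{b_t\ge d_t\}$. It receives $v_tx_t$ and pays $b_tx_t$. The ROI target is normalized to one.

Given $V^T=(v_1,\dots,v_T)$, the benchmark chooses a bid distribution $\pi_t$ for each round:
$$\mathrm{OPT}(V^T)=\sup_{\pi}\Big\{\sum_t\int v_tG(b\mid v_t)\,\pi_t(\mathrm db)\ :\ \sum_t\int(v_t-b)G(b\mid v_t)\,\pi_t(\mathrm db)\ge0\Big\}.$$
Regret, realized violation and expected violation are
$$\mathrm{Regret}=\mathbb E\Big[\mathrm{OPT}(V^T)-\sum_{t=1}^Tv_tx_t\Big],\qquad \Delta_n^{\rm real}=\sum_{t=1}^n(b_t-v_t)x_t,\qquad \Delta=\mathbb E[\Delta^{\rm real}_T].$$
When $G$ does not depend on $v$, these are the quantities studied by Anonymous (2027).

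**Assumption 1.** *There are $A\ge0$, a Borel set $\mathcal V$ with $F(\mathcal V)=1$, and an order $\preceq$, equal to either $\le$ or $\ge$, such that*
$$G(b'\mid v)\,G(b\mid v')\le e^{A|v-v'|(b'-b)}\,G(b\mid v)\,G(b'\mid v')\tag{1}$$
*for all $v\preceq v'$ in $\mathcal V$ and all $0\le b\le b'\le1$.*

For smooth positive $G$, this says that $\partial_v\partial_b\log G$ is everywhere at least $-A$, or everywhere at most $A$. The other side is unrestricted. The algorithm is given only $T$ and $A$.

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

1. *With $A=0$, if $d$ is independent of $v$ or is a monotone function of $v$.*
2. *With $A=0$, if $(v,d)$ has a density $p$ with respect to a product measure and $p(v,d')p(v',d)\le p(v,d)p(v',d')$ whenever $v\preceq v'$ and $d\le d'$. The two orders give affiliation and negative affiliation.*
3. *With $A=(\max p/\min p)\,\|\partial_v\partial_d\log p\|_\infty$, if $(v,d)$ has a positive $C^2$ Lebesgue density $p$ on $[0,1]^2$.*

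Appendix A.1 contains the proof. Throughout, $T\ge2$, $L=10\log T$, and $\mathcal F_t$ is the history through round $t$. The notation $O(\cdot)$ hides absolute constants. For $\mu\in[0,1]$ and $\lambda\ge0$ define
$$U(\mu)=\int\sup_{b\in[0,1]}(v-\mu b)G(b\mid v)\,F(\mathrm dv),\qquad H(\lambda)=(1+\lambda)\,U\Big(\frac\lambda{1+\lambda}\Big).$$
Adding $\lambda$ times the benchmark's constraint to its objective gives weak duality:
$$\mathbb E[\mathrm{OPT}(V^T)]\le TH(\lambda)\qquad(\lambda\ge0).\tag{2}$$

## 4 STRUCTURE OF BID COMPARISONS

Fix $\mu\in[0,1]$, $\eta\in(0,1]$ and $K=2^h$ with $h\ge1$. Put $\epsilon=1/(K-1)$ and $a_k=k\epsilon$ for $0\le k<K$. Let
$$u(v,k)=(v-\mu a_k)_+\,G(a_k\mid v).$$
Rounding a bid upward shows that $\sup_b(v-\mu b)G(b\mid v)\le\max_ku(v,k)+\epsilon$.

Place the grid bids in order at the leaves of a complete binary tree, and identify each node with its set of leaves. For an internal node $B$ with highest bid $\bar a$, cut $[0,1]$ at the points
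$$\frac{j}{(1+A)(|B|+1/\eta)}\ \ (j\ge1),\qquad \mu\bar a+j\epsilon\ \ (|j|\le|B|),\qquad \mu\bar a+|B|\epsilon\Big(1+\frac1{|B|}\Big)^j\ \ (j\ge1),\tag{3}$$
where $j$ is an integer. The intervals of the resulting partition are the *strips* of $B$. Let $S$ be the total number of strips over all nodes.

For leaves $k<k'$, write
$$f(v)=(v-\mu a_k)_+,\quad c(v)=\min\{f(v),\mu(a_{k'}-a_k)\},\quad g(v)=G(a_{k'}\mid v),\quad q(v)=1-\frac{G(a_k\mid v)}{g(v)},$$
with $q(v)=0$ if $g(v)=0$. All four functions take values in $[0,1]$, and
$$D(v):=u(v,k')-u(v,k)=g(v)\big(f(v)q(v)-c(v)\big).\tag{4}$$

**Theorem 1.** *We have $S=O((1+A)K(h^2+1/\eta))$. Under Assumption 1, let $k<k'$ be leaves of $B$ and let $\Sigma$ be a strip of $B$. The following hold on $\Sigma\cap\mathcal V$.*

*(a) If $v\preceq v'$, then $g(v')\le e^\eta g(v)$. If also $g(v)g(v')>0$, then $q(v)\le q(v')+\epsilon$.*

*(b) There is a constant $\theta\in[0,1]$ with $|c-\theta f|\le\epsilon$.*

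*(c) There is $\phi:\Sigma\to[-1,1]$, nondecreasing along $\preceq$, such that $|q-\theta-\phi|\le\epsilon$ wherever $g>0$, and $|D-fg\phi|\le2\epsilon$.*

*Proof sketch.* The first family of cuts makes the exponent in (1) small. The other two control the effect of the value on the relative margins of the two bids. See Appendix A.2.

## 5 ALGORITHM FOR DEPENDENT COMPETITION

We first learn to bid for a fixed multiplier. We then combine $O(\log T)$ copies of this learner to control ROI.

### 5.1 TREE ELIMINATION

Let $K$ be the largest power of two not exceeding $(T/(1+A))^{1/3}/L^4$. If that quantity is below $2$, the learner always bids zero. Set $\eta=1/(16C_1h^2)$, where $C_1$ is the absolute constant of Lemma 1.

**Active bids.** At each value $v$, every non-root node is *on* or *off*. Two siblings are never both off. Initially, the nodes that are off at $v$ are the upper children whose lowest bid $a$ satisfies $\mu a>v$. A node is *active* at $v$ if neither it nor any ancestor is off. Nodes are never switched back on, and each nonzero leaf is the lowest leaf of some upper child. Hence active leaves always satisfy $\mu a_k\le v$.

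A *fork* at $v$ is an active node $B$ with both children on. Its *comparison* is the triple $(k,k',\Sigma)$, where $k$ and $k'$ are the lowest active leaves of the lower and upper child, and $\Sigma$ is the strip of $B$ containing $v$. To *play* the fork is to bid $a_k$ or $a_{k'}$ according to a fair coin.

**Confidence bands.** Fix a block of rounds and a comparison. For an interval $I$, let $N$ count the rounds of the block in which this comparison was played at a value in $I$. Let $w$ and $w'$ count the wins among them with bids $a_k$ and $a_{k'}$. Put $\delta(I)=\sqrt{8L/N}$ and
$$\mathcal C(I)=\Big\{(\alpha,\beta)\in[0,1]^2:\ \Big|\alpha-\frac{2w'}N\Big|\le\delta(I),\ \ \Big|\alpha\beta-\frac{2(w'-w)}N\Big|\le\delta(I)\Big\}.$$
If $N=0$, set $\delta(I)=\infty$ and $\mathcal C(I)=[0,1]^2$. The coordinates $\alpha$ and $\beta$ stand for averages of $g$ and $q$.

Given $v\in\Sigma$, choose intervals $I^-\subseteq[0,v]$ and $I^+\subseteq[v,1]$. Let $[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$ be the smallest rectangle containing $\mathcal C(I^-)\cup\mathcal C(I^+)$, and enlarge it to
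$$\big([e^{-\eta}\alpha_1,e^\eta\alpha_2]\times[\beta_1-\epsilon,\beta_2+\epsilon]\big)\cap[0,1]^2.\tag{5}$$
The image of (5) under $(\alpha,\beta)\mapsto\alpha(f(v)\beta-c(v))$ is a subinterval of $[-1,1]$. The *band* at $v$ is the intersection of these images over all choices of $I^\pm$. If an empty set arises, the band is $\{0\}$.

**Losing nodes.** Each phase assigns one band to every fork at $v$. Let $\omega(v)$ be the largest length of these bands, or zero if there is no fork. For an active leaf $k$, let $\hat u(v,k)$ be the sum of the band midpoints over the forks at which the path from the root to $k$ takes the upper child. For an active node $X$, let $\hat u_X(v)$ be the maximum of $\hat u(v,k)$ over its active leaves. A child $X$ of a fork, with sibling $X'$, *loses at $v$* if
$$\hat u_{X'}(v)-\hat u_X(v)>h\big(\omega(v)+2\epsilon\big).\tag{6}$$
This test uses the on/off states from the start of the phase.

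**Algorithm 1** Tree Elimination, TE($\mu$)

For phases $i=0,1,\dots$, with block length $n=2^i$:

1. Let $E_1(v)$ be the set of forks at $v$.
2. For $j=1,\dots,h$:
   - For $n$ rounds, play a uniformly random fork in $E_j(v_t)$. If there is none, bid the lowest active leaf.
   - From this block, compute the bands at $v$ of the forks in $E_j(v)$. The $\lceil|E_j(v)|/2\rceil$ forks with the shortest bands are assigned those bands, with ties broken in a fixed order. The other forks form $E_{j+1}(v)$.
3. For $n$ more rounds, bid the lowest active leaf and record the values.
4. Process each non-root node $X$ and each strip $\Sigma$ of its parent in turn. Form the convex hull of the values from Step 3 that lie in $\Sigma$ and at which $X$ loses. Switch $X$ off at all points of this hull where its sibling is on.

The functions of $v$ need only be evaluated at observed values, so the running time is polynomial in $T$.

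### 5.2 DUAL BISECTION

Let $R=C_0(1+A)^{1/3}T^{2/3}L^6$, where $C_0$ is the absolute constant of Proposition 2. Put
$$W=16R,\qquad \rho=170LW/T,\qquad s_t=(v_t-b_t)x_t+\rho.$$
If $\rho>1$, the algorithm always bids zero. Otherwise it keeps an account $Q$, initially zero, and several copies of Algorithm 1.

A copy with multiplier $\lambda\ge0$ runs TE($\lambda/(1+\lambda)$) and sees only its own rounds. A *call* resumes the copy and adds $s_t$ to $Q$ after each round, until $|Q|\ge W$. It then returns $z=\operatorname{sign}(Q)$ and subtracts $zW$ from $Q$. A call with a negative multiplier is *void*: it uses no rounds, leaves $Q$ unchanged, and returns $-1$.

**Algorithm 2** Tree Elimination with Dual Bisection (TE-DB)

1. For $\Lambda=1,2,4,\dots$, call a new copy with multiplier $\Lambda$ once. Stop at the first return of $+1$, and set $I_0=[0,2\Lambda]$.
2. For stages $j=0,1,\dots$:
   - Let $m_j$ and $w_j$ be the midpoint and length of $I_j$. Create a *probe* copy with multiplier $m_j$ and two *guard* copies with multipliers $m_j\pm w_j$.
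   - Call the probe, obtain $z$, and run Repair$(j,-z)$. Repeat until the probe has returned one sign at least $(4/3)^j$ times.
   - Let $I_{j+1}$ be the lower three quarters of $I_j$ if that sign is $+1$, and the upper three quarters otherwise.

*Repair$(j,z)$:* call the guard with multiplier $m_j+zw_j$ until it returns $z$. After each return of $-z$, run Repair$(j-1,z)$.

*Safeguard:* if Repair$(-1,\cdot)$ is requested or $\Delta^{\rm real}_t>173LW$, bid zero in all remaining rounds.

All procedures stop after round $T$.

### 5.3 REGRET AND ROI GUARANTEES

**Theorem 2.** *Under Assumption 1, TE-DB satisfies*
$$\mathrm{Regret}\le163LW+1,\qquad \max_{n\le T}\Delta_n^{\rm real}\le174LW\quad\text{on every sample path}.$$
*Both bounds are $O((1+A)^{1/3}T^{2/3}\log^7T)$.*

The main step concerns a single multiplier.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that, under Assumption 1 and for every $\mu\in[0,1]$, TE($\mu$) satisfies, with probability at least $1-T^{-3}$,*
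$$\sum_{t=1}^T\Big(U(\mu)-\mathbb E[(v_t-\mu b_t)x_t\mid\mathcal F_{t-1}]\Big)\le R.$$
*Every summand is nonnegative.*

Proposition 2 rests on three lemmas. They concern completed blocks and phases, and hold on a confidence event $\mathcal E$ defined in Appendix B.1.

**Lemma 1.** *There is an absolute constant $C_1\ge1$, independent of $\eta\in(0,1]$, with the following property. The strip of each comparison has a partition into $O(h/\eta)$ intervals that does not depend on the data. On $\mathcal E$, if $v\in\mathcal V$ lies in the interval $J$ of this partition, then the band at $v$ contains $D(v)$ and has length at most*
$$C_1\big(\eta|D(v)|+\epsilon+\delta_v\big),\qquad \delta_v=\min\big\{1,\max\{\delta(J\cap[0,v]),\delta(J\cap[v,1])\}\big\}.$$

*Proof sketch.* Near-monotonicity places $g(v)$ and $q(v)$ between their averages on the two sides of $v$. We choose $J$ so that $g$ and $\phi$ change by a relative amount $O(\eta)$. See Appendix B.2.

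Let $\gamma_i(v)$ be the largest value of $\max_{l}u(v,l)-u(v,k)$ over leaves $k$ active at $v$ in phase $i$. Put $\Gamma_i=\int\gamma_i\,\mathrm dF$.

**Lemma 2.** *On $\mathcal E$, phase $i$ satisfies*
$$\int\omega\,\mathrm dF\le2C_1\eta\,\Gamma_i+O\Big(\epsilon+L^5\sqrt{(1+A)K/2^i}\Big).$$

*Proof sketch.* Uniform sampling controls the average band length, and halving converts averages into a maximum. See Appendix B.3.

**Lemma 3.** *On $\mathcal E$, phase $i$ satisfies*
$$\Gamma_{i+1}\le2h^2\Big(\int\omega\,\mathrm dF+2\epsilon\Big)+2\sqrt{SL/2^i}.$$

*Proof sketch.* By Theorem 1(c), a node that loses at two values of a strip can be discarded between them at a cost of $2\epsilon$. See Appendix B.4.

*Proof sketch of Proposition 2 and Theorem 2.* Lemmas 2 and 3 divide $\Gamma_i$ by four in each phase, up to sampling and grid errors. This gives Proposition 2. A copy far from the optimal multiplier can then return a misleading sign only a few times, so the bisection is correct and each stage is cheap. Full proofs are in Appendices B.5 and B.6.

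## 6 ROI FEASIBILITY ON EVERY SAMPLE PATH

Let $\sigma=U(1)$ be the largest attainable expected surplus per round.

**The modified algorithm.** Run TE(1) until the realized surplus reaches $174LW$. Then start TE-DB, with horizon parameter $T$, for the remaining rounds.

**Theorem 3.** *The modified algorithm has $\Delta_n^{\rm real}\le0$ for all $n\le T$ on every sample path. If Assumption 1 holds and $\sigma>0$, then*
$$\mathrm{Regret}=O\big(\sigma^{-1}(1+A)^{1/3}T^{2/3}\log^7T\big).$$
*Moreover, $\sigma\ge\kappa^2/2$, where $\kappa=\mathbb E[(v-d)_+]$.*

*Proof sketch.* TE(1) never overbids, and it collects the buffer in $O(LW/\sigma)$ rounds on average. See Appendix C.

A fixed lower bound on $\kappa$, as assumed by Anonymous (2027), thus preserves the rate. The algorithm does not need to know that bound.

## 7 LOWER BOUNDS

**Theorem 4.** *For every $T\ge2$, every $A\in[0,T]$ and every online algorithm, there is an instance satisfying Assumption 1, with $\sigma\ge1/16$, on which*
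$$\mathrm{Regret}+\Delta\ge10^{-5}(1+A)^{1/3}T^{2/3}.$$

*Proof sketch.* We use the hidden-interval method of Kleinberg & Leighton (2003), which Anonymous (2027) adapted to ROI constraints to prove the case $A=0$. Assumption 1 leaves room for $\Theta(1+A)$ values with unrelated hidden intervals, each of which must be found separately. See Appendix D.

The common rate in Theorem 2 is therefore optimal up to logarithms. So is the regret in Theorem 3, among feasible algorithms on the class $\sigma\ge1/16$. Taking $A=T$ shows that sublinear guarantees require some restriction on dependence.

## 8 CONCLUSION AND SCOPE

The $\widetilde O(T^{2/3})$ rate for ROI-constrained bidding with binary feedback does not require independence. A one-sided bound $A$ on local dependence suffices, and its cost is $(1+A)^{1/3}$ up to logarithms. We have not optimized the logarithms or constants. The algorithm needs an upper bound on $A$, although using $A=\log T$ covers every fixed distribution in Proposition 1 once $T$ is large.

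# APPENDIX

## A OMITTED PROOFS OF SECTIONS 3 AND 4

### A.1 PROOF OF PROPOSITION 1

*Case 1.* Independence gives equality in (1) with $A=0$. Suppose instead that $d=\varphi(v)$, with $\varphi$ nondecreasing along $\preceq$. If the left side of (1) is nonzero, then $\varphi(v)\le\varphi(v')\le b$, so the right side equals one.

*Case 2.* Let $\mathcal V$ be the set of values with finite positive marginal density. Integrate the density inequality over $d\le b$ and $d'\in(b,b']$, and divide by the two marginal densities. This gives
$$\big(G(b'\mid v)-G(b\mid v)\big)G(b\mid v')\le G(b\mid v)\big(G(b'\mid v')-G(b\mid v')\big),$$
which is (1) with $A=0$.

*Case 3.* For $b>0$ let $r=\partial_b\log G(b\mid v)=p(v,b)/\int_0^bp(v,y)\,\mathrm dy$. Then $r\le\max p/(b\min p)$ and
$$\partial_vr=r\,\Big(\partial_v\log p(v,b)-\mathbb E\big[\partial_v\log p(v,d)\mid v,\ d\le b\big]\Big).$$
The bracket has absolute value at most $b\,\|\partial_v\partial_d\log p\|_\infty$, so $|\partial_v\partial_b\log G|\le A$. Integrating over the rectangle gives (1) for $b>0$. For $b=0$ both sides vanish. □

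### A.2 PROOF OF THEOREM 1

Write $m=|B|$. Since $(1+1/m)^m\ge2$ and $\epsilon\ge2^{-h}$, at most $mh$ points of the third family in (3) lie in $[0,1]$. Thus $B$ has $O((1+A)(m+1/\eta)+mh)$ strips. There are $K-1$ internal nodes and $\sum_B|B|=Kh$, which gives the bound on $S$.

*(a)* Two values in one strip satisfy $A|v-v'|\le\min\{\eta,1/m\}$. Applying (1) to the bids $a_{k'}$ and $1$ gives $g(v')\le e^\eta g(v)$. Next apply it to $a_k$ and $a_{k'}$, which differ by at most $m\epsilon$. If $g(v)g(v')>0$, we obtain
$$1-q(v)\ge e^{-\epsilon}(1-q(v'))\ge1-q(v')-\epsilon.$$

*(b)* Let $\bar f=\sup_\Sigma f$ and $\bar c=\mu(a_{k'}-a_k)\le m\epsilon$. If $\bar f=0$, then $f=c=0$ and any $\theta$ works. This covers all strips to the left of $\mu\bar a-m\epsilon$.

Otherwise put $\theta=\min\{1,\bar c/\bar f\}$. Then $\theta f\le c\le\theta\bar f$, so $|c-\theta f|$ is at most $\theta$ times the length of $\Sigma$. A strip inside $[\mu\bar a-m\epsilon,\mu\bar a+m\epsilon]$ has length at most $\epsilon$. Any remaining strip lies in $[\mu\bar a+y,\mu\bar a+y(1+1/m)]$ for some $y>0$. There $\bar f\ge y$, so $\theta$ times the length is at most $\bar c/m\le\epsilon$.

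*(c)* Define
$$\tilde q(v)=\sup\{q(v'):v'\in\Sigma\cap\mathcal V,\ v'\preceq v,\ g(v')>0\},$$
with $\sup\emptyset=0$. This function is nondecreasing along $\preceq$. By (a), $q\le\tilde q\le q+\epsilon$ wherever $g>0$. Set $\phi=\tilde q-\theta$. By (4),
$$D-fg\phi=g\big(f(q-\tilde q)+\theta f-c\big),$$
and this has absolute value at most $2\epsilon$. □

## B OMITTED PROOFS OF SECTION 5

### B.1 THE CONFIDENCE EVENT

Consider a block in Step 2 of Algorithm 1, and condition on the history before it. The pairs (comparison played, value) in the block are i.i.d., where a dummy label is used if no fork is played. For a comparison $e$, let $\nu_e(I)$ be the probability that $e$ is played at a value in $I$. Then $\sum_e\nu_e([0,1])\le1$.

For a comparison and an interval $I$ with $N\ge1$ observations, let $\alpha_I$ and $\chi_I$ be the averages of $g(v_t)$ and $g(v_t)q(v_t)$ over those observations. Call $v$ *covered* in a phase if, for each node that loses at $v$, the corresponding hull in Step 4 contains $v$.

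Let $\mathcal E$ be the event that all observed values lie in $\mathcal V$ and the following hold in all completed blocks and phases, for all comparisons and intervals.

- **(E1)** If $N\ge1$, then $|2w'/N-\alpha_I|\le\delta(I)$ and $|2(w'-w)/N-\chi_I|\le\delta(I)$.
- **(E2)** If $n\nu_e(I)\ge16L$, then $N\ge n\nu_e(I)/2$.
- **(E3)** The uncovered values have $F$-measure at most $4SL/n$.

For (E1), condition also on the values and comparisons in the block. Each estimate is an unbiased average of independent variables in $[-2,2]$. At most $n^2$ nonempty sets of observations arise. Hoeffding's inequality bounds the failure probability by $4n^2e^{-L}$.

For (E2), we use the relative deviation inequality (Anthony & Shawe-Taylor, 1993). It states that if a class of sets has at most $s$ traces on any $2n$ points, then the empirical measure $P_n$ of $n$ i.i.d. samples from $P$ satisfies
$$\Pr\big(\exists J\text{ in the class}:\ P(J)-P_n(J)>y\sqrt{P(J)}\big)\le4s\,e^{-ny^2/4}.$$
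Our sets are intervals in the lexicographic order on (comparison, value), so $s\le(2n+1)^2$. With $y=2\sqrt{L/n}$, (E2) fails with probability at most $4(2n+1)^2e^{-L}$.

For (E3), fix a node and a strip of its parent. The set $Z$ of values in the strip at which the node loses is determined before Step 3. If $F(Z)<L/n$, it contributes less than $L/n$. Otherwise let $y$ be the least point with $F(Z\cap[0,y])\ge L/n$. Step 3 samples $Z\cap[0,y]$ except with probability $e^{-L}$. The part of $Z$ to the left of the hull then lies in $[0,y)$ and has measure at most $L/n$. The right side is symmetric, and there are $2S$ sets $Z$. So (E3) fails with probability at most $4Se^{-L}$.

Our parameters give $h\le L$ and $S=O((1+A)Kh^2)=O(T)$. There are at most $T$ completed blocks, so $\Pr(\mathcal E^c)=O(T^{-7})$.

### B.2 PROOF OF LEMMA 1

*Step 1: the band contains $D(v)$.* By (E1), $\mathcal C(I)$ contains every $(\alpha_I,\beta)\in[0,1]^2$ with $\alpha_I\beta=\chi_I$. If $\alpha_I>0$, this $\beta$ is a $g$-weighted average of the numbers $q(v_t)$. If $\alpha_I=0$, every $\beta$ qualifies.

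One of $I^-,I^+$ consists of values $\succeq v$. By Theorem 1(a), its confidence set contains a point with $\alpha\le e^\eta g(v)$. If $g(v)>0$, it also contains a point with $\beta\ge q(v)-\epsilon$. The other interval similarly supplies points with $\alpha\ge e^{-\eta}g(v)$ and, if $g(v)>0$, with $\beta\le q(v)+\epsilon$. These statements are trivial for an interval without observations.

Hence (5) contains $(g(v),q(v))$ if $g(v)>0$, and contains a point with $\alpha=0$ otherwise. In both cases (4) shows that its image contains $D(v)$.

*Step 2: the partition.* Let $\tilde g(v)=\sup\{g(v'):v'\in\Sigma\cap\mathcal V,\ v'\succeq v\}$, again with $\sup\emptyset=0$. This function is monotone, and $g\le\tilde g\le e^\eta g$ on $\Sigma\cap\mathcal V$.

Divide $[-1,1]$ into the range $[-\epsilon,\epsilon]$ and the ranges $\pm(\epsilon(1+\eta)^l,\epsilon(1+\eta)^{l+1}]$ for $l\ge0$. Partition $\Sigma$ according to the ranges containing $\tilde g$ and $\phi$. Both functions are monotone, so this yields $O(h/\eta)$ intervals. Any $v',v''\in\mathcal V$ in one interval satisfy
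$$|g(v')-g(v'')|=O(\eta g(v'')+\epsilon),\qquad|\phi(v')-\phi(v'')|\le\eta|\phi(v'')|+2\epsilon.\tag{7}$$

*Step 3: the length.* Bands have length at most $2$, so assume $\delta_v<1$. Write $f,c,g,\phi$ for the values of these functions at $v$, and put $\tilde q=\theta+\phi$ and $\zeta=\epsilon+\delta_v$. Let $I$ be either $J\cap[0,v]$ or $J\cap[v,1]$. Averaging (7), in both orders of its arguments, and using Theorem 1(c) gives
$$|\alpha_I-g|=O(\eta g+\epsilon),\qquad g=O(\alpha_I+\epsilon),\qquad|\chi_I-\alpha_I\tilde q|\le\eta\alpha_I|\phi|+3\epsilon.$$
By (E1), every $(\alpha,\beta)\in\mathcal C(I)$ has $|\alpha-\alpha_I|\le2\delta_v$ and $|\alpha_I\beta-\chi_I|\le4\delta_v$. Thus $\alpha_I|\beta-\tilde q|\le\eta\alpha_I|\phi|+4\zeta$, and consequently
$$|\alpha-g|=O(\eta g+\zeta),\qquad g\,|\beta-\tilde q|=O(\eta g|\phi|+\zeta).\tag{8}$$

Each bound in (8) restricts a single coordinate to an interval. Both therefore hold on the smallest rectangle containing the two confidence sets. With larger constants they also hold on its enlargement (5). In particular, $\alpha=O(g+\zeta)$ there. For every point of (5),
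$$\alpha(f\beta-c)-fg\phi=\alpha(\theta f-c)+f\alpha(\beta-\tilde q)+f\phi(\alpha-g)=O(\eta fg|\phi|+\zeta).$$
Finally, $fg|\phi|\le|D(v)|+2\epsilon$. All implied constants are uniform over $\eta\in(0,1]$. □

### B.3 PROOF OF LEMMA 2

*Step 1: counting comparisons.* As $v$ varies, the states of two siblings change only at their initial threshold or at an endpoint of one of their hulls. Before phase $i\le L$, there are at most $K+4Si$ such points over the whole tree.

The comparison of a node $B$ is determined by its strip and by the states below $B$. Each of the points above affects at most $h$ nodes, and adds at most two pieces to the partition of values at each of them. The phase therefore has at most $S+2h(K+4Si)=O(ShL)$ comparisons. The number of pairs $(e,J)$, with $e$ a comparison and $J$ an interval from Lemma 1, is
$$P=O(ShL\cdot h/\eta)=O((1+A)KL^7).$$

*Step 2: the average error in a block.* Fix block $j$. Let $\bar\delta_j(v)$ be the average of $\delta_v$ over the forks in $E_j(v)$, or zero if that set is empty. By (E2), $\min\{1,\delta(I)\}\le4\sqrt{L/(n\nu_e(I))}$ for every interval $I$.

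For any finite measure $\nu$ and $y\ge0$, the set $\{v\in J:\nu(J\cap[0,v])\le y\}$ has measure at most $y$. Hence
$$\int_J\nu(J\cap[0,v])^{-1/2}\,\nu(\mathrm dv)\le2\sqrt{\nu(J)},$$
and the same holds with $J\cap[v,1]$. Since forks are sampled uniformly, the Cauchy–Schwarz inequality gives
$$\int\bar\delta_j\,\mathrm dF=\sum_{(e,J)}\int_J\delta_v\,\nu_e(\mathrm dv)\le16\sqrt{\frac Ln}\sum_{(e,J)}\sqrt{\nu_e(J)}\le16\sqrt{\frac{LP}n}.\tag{9}$$

*Step 3: from averages to the maximum.* Both leaves in a comparison at $v$ are active, so $|D(v)|\le\gamma_i(v)$. If a band is assigned in block $j$, at least half of the bands in $E_j(v)$ are as long or longer. Its length is therefore at most twice their average.

There are fewer than $2^h$ forks, so each is assigned a band within $h$ blocks. For $v\in\mathcal V$, Lemma 1 now gives
$$\omega(v)\le2C_1\Big(\eta\gamma_i(v)+\epsilon+\sum_{j=1}^h\bar\delta_j(v)\Big).$$
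Integrate, and use (9) and $h\le L$. □

### B.4 PROOF OF LEMMA 3

Write $u_X(v)=\max_{k\in X}u(v,k)$, where the maximum includes inactive leaves. We prove by induction over phases that, for siblings $X,X'$ and $v\in\mathcal V$,
$$X\text{ is off at }v\quad\Longrightarrow\quad u_{X'}(v)\ge u_X(v)-2\epsilon.\tag{10}$$
Initially this holds because every node that is off has $u_X(v)=0$.

*Step 1: accuracy of the test.* Assume (10) at the start of a phase. From an active non-root node $X$, repeatedly descend to the best child that is on. This reaches an active leaf with utility at least $u_X(v)-2(h-1)\epsilon$.

Let $k_0$ be the lowest active leaf of the tree. For an active leaf $k$, the true differences $D(v)$ at the forks used in $\hat u(v,k)$ telescope to $u(v,k)-u(v,k_0)$. By Lemma 1, $\hat u(v,k)$ is within $h\omega(v)/2$ of this quantity. Thus the children of a fork satisfy
$$\big|(\hat u_{X'}-\hat u_X)-(u_{X'}-u_X)\big|\le h\omega+2(h-1)\epsilon$$
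at $v$. Comparing with (6), we obtain
$$u_{X'}-u_X>2\epsilon\ \text{ if $X$ loses},\qquad u_{X'}-u_X\le2h(\omega+2\epsilon)\ \text{ otherwise}.\tag{11}$$

*Step 2: the update preserves (10).* Suppose $X$ is switched off at $v\in\mathcal V$. Then $v$ lies between two observed values of the same strip at which $X$ loses. Let $k$ be a best leaf of $X$ at $v$.

If $X$ is the lower child, choose the endpoint $v^\circ\preceq v$, and let $k'$ be a best leaf of $X'$ at $v^\circ$. For this pair, (11) gives $D(v^\circ)>2\epsilon$. Theorem 1(c) yields $\phi(v)\ge\phi(v^\circ)>0$, and hence $D(v)\ge-2\epsilon$. This proves (10).

If $X$ is the upper child, choose the endpoint $v^\circ\succeq v$ and a best leaf of $X'$ there. Now the upper-minus-lower difference has $D(v^\circ)<-2\epsilon$. So $\phi(v)\le\phi(v^\circ)<0$ and $D(v)\le2\epsilon$, which again proves (10).

*Step 3: the remaining gap.* Let $v\in\mathcal V$ be covered, and let $k$ be active at $v$ after the update. Consider a node $X$ on the path to $k$, with parent $B$.

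If the sibling of $X$ is now off, (10) gives $u_B-u_X\le2\epsilon$. Otherwise $B$ was a fork. Then $X$ did not lose at $v$, since $v$ is covered and $X$ is still on. By (11), $u_B-u_X\le2h(\omega+2\epsilon)$.

Summing along the path gives $\gamma_{i+1}(v)\le2h^2(\omega(v)+2\epsilon)$. Uncovered values have $\gamma_{i+1}\le1$. By (E3) their measure is at most $\min\{1,4SL/n\}\le2\sqrt{SL/n}$. □

### B.5 PROOF OF PROPOSITION 2

Each summand is nonnegative by the definition of $U$. It is at most one because $\mu b_t\le v_t$. If the learner always bids zero, or if $T$ is below an absolute constant, then $R\ge T$ for a suitable $C_0$ and there is nothing to prove. Otherwise Appendix B.1 gives $\Pr(\mathcal E)\ge1-T^{-3}$.

On $\mathcal E$, Lemmas 2 and 3 and the identity $4C_1h^2\eta=1/4$ give
$$\Gamma_{i+1}\le\frac{\Gamma_i}4+O\Big(\frac{L^2}K+L^7\sqrt{(1+A)K/2^i}\Big).$$
Since $\Gamma_0\le1$, it follows that $\Gamma_i=O(L^2/K+L^7\sqrt{(1+A)K/2^i})$.

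Every submitted bid is active, so a round $t$ in phase $i$ contributes at most $\epsilon+\Gamma_i$. Such a round has $t\le(h+1)2^{i+1}$. Summing over $t$ bounds the total by
$$O\Big(\frac{TL^2}K+L^{15/2}\sqrt{(1+A)KT}\Big)=O\big((1+A)^{1/3}T^{2/3}L^6\big).\qquad\square$$

### B.6 PROOF OF THEOREM 2

The violation grows by at most one per round, so the safeguard enforces the pathwise bound. If $\rho>1$, then $\mathrm{Regret}\le T<170LW$ has the claimed order. The sharper constant $163$ in the statement is asserted, and used, only for $\rho\le1$, which we now assume.

*Step 1: a reference multiplier.* Let $\lambda^*$ minimize $H_\rho(\lambda)=H(\lambda)+\rho\lambda$ over $\lambda\ge0$. The function $H$ is continuous and nonnegative, with $H(0)\le1$. Hence the minimizer exists, $H(\lambda^*)\le1$, and $\lambda^*\le1/\rho\le T$. Put $\bar\lambda=1+\lambda^*$ and
$$\bar y_t=\mathbb E[v_tx_t\mid\mathcal F_{t-1}],\qquad\bar s_t=\mathbb E[s_t\mid\mathcal F_{t-1}],\qquad r_t(\lambda)=H_\rho(\lambda)-\bar y_t-\lambda\bar s_t.$$
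The definition of $H$ and the optimality of $\lambda^*$ give, for all $\lambda\ge0$,
$$0\le r_t(\lambda^*)\le r_t(\lambda)+(\lambda-\lambda^*)\bar s_t.\tag{12}$$

*Step 2: a good event.* The copy that bids is chosen before the current value is seen. We may therefore give each copy its own independent stream of $T$ auctions. At most $T$ copies ever bid. By Proposition 2, except with probability $T^{-2}$, every copy satisfies
$$\sum_{t\text{ played by the copy}}r_t(\lambda)\le(1+\lambda)R,\tag{13}$$
where $\lambda$ is its multiplier.

Each $s_t$ lies in an interval of length $2$, and $R\ge4\sqrt{T\log T}$. By the Azuma–Hoeffding inequality, except with probability $2T^{-6}$, we have $|\sum(s_t-\bar s_t)|\le R$ over every interval of rounds.

Assume both events. The bounds in Steps 3–5 apply up to the first action of the safeguard, and show that it never acts.

*Step 3: misleading calls are rare.* Since $|s_t|\le2$, we have $|Q|\le2$ between calls and $|Q|\le W+2$ always. Every non-void call therefore has $|\sum\bar s_t|\le W+4+R\le2W$. If it finishes and returns $z$, then $z\sum\bar s_t\ge W-2-R\ge8R$.

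Call it *misleading* if $z(\lambda-\lambda^*)<0$. By (12), a misleading call has $\sum r_t(\lambda)\ge8R|\lambda-\lambda^*|$. By (13), the number of misleading calls to one copy is at most
$$\frac{1+\lambda}{8|\lambda-\lambda^*|}.\tag{14}$$
Void calls are never misleading.

*Step 4: the search retains $\lambda^*$.* By (14), a misleading call with $\lambda\ge1$ requires $|\lambda-\lambda^*|\le\lambda/4$. In the initial doubling search, a return of $-1$ thus implies $\lambda\le4\lambda^*/3$. A return of $+1$ implies $\lambda^*\le5\lambda/4$. So all multipliers in this search are at most $3\bar\lambda$, it makes at most $L$ calls, and $\lambda^*\in I_0$ when it ends.

Let $N_j=\Lambda/w_j=\frac12(4/3)^j$, and suppose $\lambda^*\in I_j$. All multipliers of stage $j$ satisfy $1+\lambda\le4\Lambda$ and $|\lambda-\lambda^*|\le3w_j/2$.

The guards lie on opposite sides of $\lambda^*$, at distance at least $w_j/2$. A return of $-z$ in Repair$(j,z)$ is therefore misleading. By (14), it occurs at most $N_j$ times per guard over the entire run. Since $N_0<1$, Repair$(-1,\cdot)$ is never requested.

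If $|m_j-\lambda^*|>w_j/4$, the probe makes fewer than $2N_j=(4/3)^j$ misleading calls. Hence $\lambda^*\in I_{j+1}$ in all cases. Completing stage $j$ takes at least $(4/3)^j$ rounds, so at most $L$ stages begin.

*Step 5: the account stays balanced.* By induction on $j$, the signs returned during a completed Repair$(j,z)$ sum to $z$. Thus each probe sign is cancelled by its repair. In the meantime, the running sum of signs moves by at most the recursion depth, $j+1\le L$. Including the doubling search, the sum of all returned signs always has absolute value at most $2L$.

Let $Z_n$ be the number of void calls made before round $n$. The account identity is $\sum_{t\le n}s_t=Q+W\cdot(\text{sum of non-void signs})$. It gives
$$\Big|\sum_{t\le n}s_t-WZ_n\Big|\le W+2+2LW\le3LW.\tag{15}$$
In particular, $\Delta^{\rm real}_n=\rho n-\sum_{t\le n}s_t\le173LW$. The safeguard never acts.

*Step 6: the cost of all calls.* The probe of stage $j$ is called at most $2\lceil2N_j\rceil-1\le6N_j$ times. Repair$(j,\cdot)$ is started by these calls and by misleading calls to the guards of stage $j+1$. So it is started at most $6N_j+2N_{j+1}\le9N_j$ times. Each start produces at most one call to a stage-$j$ guard that is not misleading. These guards therefore receive at most $11N_j$ calls.

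The sum of $|\lambda-\lambda^*|$ over calls to stage-$j$ copies is thus at most $17N_j\cdot3w_j/2\le77\bar\lambda$. Including the doubling search, the sum over all calls is at most $80L\bar\lambda$.

There are at most $4L$ copies, each with $1+\lambda\le12\bar\lambda$. A void call has $\lambda^*\le|\lambda-\lambda^*|$. Summing (12), and using (13) and Step 3, yields
$$\sum_{t=1}^Tr_t(\lambda^*)+\lambda^*WZ_T\le48L\bar\lambda R+2W\cdot80L\bar\lambda=163LW\bar\lambda.\tag{16}$$

*Step 7: regret.* By (15), $\sum_t\bar s_t\le WZ_T+4LW$. Combining this with (16) and $\rho T=170LW$,
$$\begin{aligned}\sum_t\bar y_t&=TH(\lambda^*)+\lambda^*\rho T-\sum_tr_t(\lambda^*)-\lambda^*\sum_t\bar s_t\\&\ge TH(\lambda^*)-163LW+(170-163-4)LW\lambda^*\\&\ge TH(\lambda^*)-163LW.\end{aligned}$$
The good event fails with probability at most $2T^{-2}$. Since $H(\lambda^*)\le1$ and $\bar y_t\ge0$, this costs at most one in expectation. Weak duality (2) completes the proof. □

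## C OMITTED PROOFS OF SECTION 6

*Proof of Theorem 3.* TE(1) never bids above the value, so surplus is nonnegative throughout the first part. Afterward, the pathwise bound of Theorem 2 shows that the buffer $174LW$ is never overdrawn.

Let $\tau\le T$ be the length of the first part. The surplus at time $\tau$ is at most $174LW+1$. Optional stopping and Proposition 2 with $\mu=1$ give
$$\sigma\,\mathbb E[\tau]\le\mathbb E\sum_{t\le\tau}(v_t-b_t)x_t+R+T\cdot T^{-3}\le174LW+R+2.$$
If TE-DB continued for a full $T$ rounds on fresh auctions, its expected value would be at least $\mathbb E[\mathrm{OPT}(V^T)]-O(LW)$. Removing its last $\tau$ rounds loses at most $\tau$. Since $\sigma\le1$, the regret is $O(LW/\sigma)$.

For the last claim, the averaging argument of Anonymous (2027, Lemma 7) applies conditionally on $v$:
$$\sup_b(v-b)G(b\mid v)\ge\int_0^1(v-b)_+G(b\mid v)\,\mathrm db=\tfrac12\,\mathbb E[(v-d)_+^2\mid v].$$
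Take expectations and apply Jensen's inequality. □

## D OMITTED PROOFS OF SECTION 7

*Proof of Theorem 4. Step 1: the instances.* Set
$$M=\max\{1,\lfloor A/160\rfloor\},\qquad m=\lceil16(T/M)^{1/3}\rceil,\qquad\xi=\frac1{20m}.$$
Then $(1+A)/321\le M\le T$. Let the value be uniform on the points $v^{(j)}=0.35+j/(20M)$, $1\le j\le M$.

Split $[0.4,0.45)$ into half-open intervals $I_1,\dots,I_m$ of length $\xi$. Let $\tau_i(b)$ be the distance from $b$ to the complement of $I_i$, and let $\tau_0=0$. Given hidden indices $i_1,\dots,i_M$, define $G(1\mid v^{(j)})=1$ and
$$G(b\mid v^{(j)})=\frac1{8\big(2v^{(j)}-\min\{b,0.45\}-\tau_{i_j}(b)\big)}\qquad(b<1).$$

The function $\min\{b,0.45\}+\tau_i(b)$ is nondecreasing, $2$-Lipschitz, and at most $0.45$. So $G(\cdot\mid v^{(j)})$ is a distribution function, and its logarithm is nondecreasing and $8$-Lipschitz on $[0,1)$. On $[0.4,0.45]$ it takes values in $[5/16,1/2]$. Changing $i_j$ from $0$ to $i$ changes it only on $I_i$, and by at most $\xi$.

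If $M=1$, Assumption 1 is trivial. Otherwise, distinct values $v<v'$ satisfy $A(v'-v)\ge8$, which gives (1) for $b'<1$. For $b<b'=1$, let $b'\uparrow1$ and use $0<G(1_-\mid v')\le G(1_-\mid v)$. Bidding zero earns expected surplus $1/16$ at every value, so $\sigma\ge1/16$.

*Step 2: the benchmark.* Let $\ell_j(b)=(2v^{(j)}-b)G(b\mid v^{(j)})$, which is expected value plus expected surplus. For $b\le0.45$,
$$\ell_j(b)=\tfrac18+\tau_{i_j}(b)\,G(b\mid v^{(j)}),$$
and $\ell_j(b)\le1/8$ for larger bids. Hence
$$\ell_j(b)\le\tfrac18+\tfrac\xi4\,\mathbf 1\{b\in I_{i_j}\}.\tag{17}$$

The midpoint of $I_{i_j}$ has $\ell_j\ge1/8+5\xi/32$ and expected surplus in $[-1/20,0]$. Mix it with the zero bid so that expected surplus vanishes. The midpoint receives weight at least $1/2$, and $\ell_j(0)=1/8$. Thus $\mathrm{OPT}(V^T)\ge T(1/8+\xi/16)$ for every value sequence.

Let $N$ count the rounds in which the learner bids in the hidden interval of the current value. By (17),
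$$\mathrm{Regret}+\Delta\ge\xi\Big(\frac T{16}-\frac{\mathbb E[N]}4\Big).\tag{18}$$

*Step 3: hidden intervals are rarely hit.* Draw the hidden indices independently and uniformly from $\{1,\dots,m\}$. Fix $j$, and condition on $V^T$ and on the other indices. Let $n_j$ be the number of rounds with value $v^{(j)}$, and let $N_{j,i}$ count those with a bid in $I_i$. Write $\mathbb E_i$ for expectation when $i_j=i$, including the reference case $i=0$.

For Bernoulli laws, $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$. By Step 1 and the chain rule, the relative entropy from the transcript law under $0$ to that under $i$ is at most $5\xi^2\mathbb E_0[N_{j,i}]$. Pinsker's inequality gives
$$\mathbb E_i[N_{j,i}]\le\mathbb E_0[N_{j,i}]+2\xi n_j\sqrt{\mathbb E_0[N_{j,i}]}.$$
Since $\sum_iN_{j,i}\le n_j$, the average of the right side over $i$ is at most $n_j/m+2\xi n_j^{3/2}/\sqrt m$.

The variable $n_j$ is binomial with mean $T/M\ge1$, so $\mathbb E[n_j^{3/2}]\le(\mathbb E[n_j^2])^{3/4}\le2(T/M)^{3/2}$. Summing over $j$, the average of $\mathbb E[N]$ over instances is at most
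$$\frac Tm+\frac T5\sqrt{\frac T{Mm^3}}\le\frac T{16}+\frac T{320}\le\frac T8.$$

*Step 4: combining.* Choose an instance with $\mathbb E[N]\le T/8$. By (18) and $m\le17(T/M)^{1/3}$,
$$\mathrm{Regret}+\Delta\ge\frac{\xi T}{32}\ge\frac{M^{1/3}T^{2/3}}{10880}\ge10^{-5}(1+A)^{1/3}T^{2/3}.\qquad\square$$
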